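# Maximin-Awareness and Pareto Optimality for Indivisible Chores with Symmetric and Asymmetric Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximin-awareness lets an agent who sees only her own bundle conclude that somebody else is at least as badly off. Wei, Li and Li studied its up to one (MMA1) and up to any (MMAX) relaxations for chores with additive costs. We ask how much of this guarantee survives when the allocation must also be Pareto optimal (PO). For arbitrary weights, we compute an MMA1 and fractionally PO allocation in strongly polynomial time. For MMAX we prove existence results under strictly positive costs, without which no finite ratio is possible. With $n$ agents of equal weight, PO is compatible with $4/3$-MMAX, and with $(1+o(1))$-MMAX as $n$ grows. With arbitrary weights, let $\gamma$ be the largest weight divided by the second largest. The best ratio compatible with PO is $O(\gamma)$ uniformly in $n$, and is $\Theta(\gamma^{1/3})$ for every fixed $n\ge2$.

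## 1 Introduction

When a large organization distributes work, each member usually sees her own tasks and little else. She cannot check envy-freeness (EF), or its relaxations up to one item (EF1) and up to any item (EFX), because these refer to the other bundles. She can check proportionality and its relaxations PROP1 and PROPX, but the relaxations may hold even when she does almost all of the work.

Chan, Chen, Li and Wu [7] introduced *maximin-aware* (MMA) fairness for agents in this position. An agent is satisfied if, however the remaining items are distributed, some other agent does no better than she does. Wei, Li and Li [21] developed the notion for chores and for agents whose weights express different obligations. They showed that MMA1 allocations always exist and that MMAX allocations exist for equal weights. For arbitrary weights they obtained $(1+O(1/n))$-MMAX.

### 1.1 Fair and Efficient Allocation

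These guarantees do not address efficiency. If an allocation is not Pareto optimal, the agents have a reason to trade, and a trade can destroy maximin-awareness. The benchmark of an agent depends on the chores she does not hold, so she can lower her cost and lose her guarantee at the same time.

For MMA1, some consequences follow from the literature, because EF1 implies MMA1 [21]. Mahara [15] proved that EF1 and fractionally Pareto optimal (fPO) allocations exist for arbitrary weights. However, Shah [19] showed that computing one is PPAD-complete. For equal weights, he obtains $n/2$-EF1 with fPO in polynomial time. Garg and Murhekar obtain epistemic EF1, which also implies MMA1, together with PO in pseudopolynomial time (see [19, Section 1.4]). For MMAX with PO, we know of no earlier bounded guarantee for three or more agents with general positive additive costs.

### 1.2 Our Problem and Main Contribution

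We study which maximin-aware guarantees are compatible with exact efficiency. There are $n\ge2$ agents with additive costs and weights $w_1\ge\dots\ge w_n$. We write $\gamma=w_1/w_2$.

For MMA1, nothing is lost. With arbitrary weights and nonnegative costs, an allocation that is MMA1, PROP1 and fPO can be computed in strongly polynomial time (Theorem 5).

For MMAX, no finite ratio can be guaranteed with fPO, or with PO when zero costs are allowed (Proposition 6). We therefore consider PO with strictly positive costs, and prove the following bounds on the best ratio that can be guaranteed.

| Weights | Bound on the MMAX ratio compatible with PO | Result |
|---|---|---|
| equal | at most $4/3$ | Theorem 9 |
| equal | at most $1+o(1)$ as $n\to\infty$ | Corollary 11 |
| arbitrary | at most $17(1+\gamma)$ | Theorem 12 |
| arbitrary | at most $5(n-1)\gamma^{1/3}$ | Theorem 13 |
| arbitrary | at least $\frac14(\gamma/n^2)^{1/3}$ | Theorem 14 |

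The last two rows determine the ratio for every weight vector, up to factors that depend only on $n$. Efficiency thus costs almost nothing among many equal agents, while one dominant agent makes the loss arbitrarily large. These are existence results, and we do not claim polynomial running times for them. We do not settle whether exact MMAX and PO are always compatible for equal weights and positive costs.

Our main tool is a cost threshold below which every bundle is approximately MMAX. The threshold tolerates no error, so an approximate maximin share (MMS) allocation does not meet it directly. We modify the cost functions so that an approximate MMS allocation for the modified costs stays strictly below the true threshold.

### 1.3 Other Related Work

Aziz, Moulin and Sandomirskiy [3] compute weighted PROP1 and fPO allocations by rounding an acyclic fractional allocation. PROP1 implies no approximation of MMA1 [21], so we follow their scheme with a sharper rounding rule. Our rule gives a weighted counterpart of the bound of Shchepin and Vakhania [20], who round a schedule on $n$ machines with error $1-1/n$ times the largest job.

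Weighted PROPX allocations always exist [12], but Aziz and Li [2] showed that weighted PROPX and PO are incompatible for positive costs. In their example, a Pareto improvement hands two chores to an agent who may hold only one. Our lower bound uses a long chain of such improvements. For two agents MMAX coincides with weighted EFX, and without efficiency the best ratio lies between $1.272$ [9] and $1.91$ [21].

For equal weights, MMS allocations of chores need not exist [8]. The ratio $13/11$ is always attainable [11], and the best ratio tends to one as $n$ grows [14]. Weighted MMS for chores was introduced in [1], and constant approximations are given in [13, 16, 18].

## 2 Preliminaries

An instance has agents $N=\{1,\dots,n\}$ with $n\ge2$, and chores $M=\{f_1,\dots,f_m\}$. Agent $i$ has a nonnegative additive cost function $c_i$ and a weight $w_i>0$. The weights sum to one and are indexed in nonincreasing order. The agents are *symmetric* if their weights are equal. The instance is *positive* if $c_i(f)>0$ for all $i$ and $f$.

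An allocation $X=(X_1,\dots,X_n)$ is a partition of $M$. Parts of a partition may be empty. We abbreviate $S\cup\{f\}$ and $S\setminus\{f\}$ by $S+f$ and $S-f$.

### 2.1 Fairness and Efficiency Concepts

The maximin share of agent $i$ is $\mathsf{MMS}_i=w_i\min_Y\max_{j\in N}c_i(Y_j)/w_j$, where $Y$ ranges over allocations. An allocation is $\alpha$-MMS if $c_i(X_i)\le\alpha\,\mathsf{MMS}_i$ for all $i$.

When agent $i$ holds $S$, her maximin-aware benchmark is
$$\beta_i(S)=w_i\min_{Y}\max_{j\ne i}\frac{c_i(Y_j)}{w_j},$$
where $Y=(Y_j)_{j\neq i}$ ranges over partitions of $M\setminus S$. This is $\mathsf{MMS}_i(M\setminus S,n-1)$ in the notation of [21]. By averaging, and by giving everything to one agent, we get
$$\frac{w_i}{1-w_i}\,c_i(M\setminus S)\ \le\ \beta_i(S)\ \le\ \frac{w_i}{w_j}\,c_i(M\setminus S)\qquad\text{for all } j\ne i.\tag{1}$$

**Definition 1 (MMA1 and MMAX [21]).** A bundle $S$ is MMA1 to agent $i$ if it is empty or $c_i(S-f)\le\beta_i(S)$ for some $f\in S$. For $\alpha\ge1$, it is $\alpha$-MMAX to her if $c_i(S-f)\le\alpha\beta_i(S)$ for all $f\in S$. MMAX means $1$-MMAX. An allocation has one of these properties if every bundle has it for its owner.

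An allocation is PROP1 if every nonempty $X_i$ contains a chore $f$ with $c_i(X_i-f)\le w_ic_i(M)$.

A fractional allocation $x$ has $x_{if}\ge0$ and $\sum_ix_{if}=1$ for each chore $f$. It costs agent $i$ the amount $c_i(x_i)=\sum_fx_{if}c_i(f)$. Its graph joins $i$ to $f$ when $x_{if}>0$.

**Definition 2 (PO and fPO).** A Pareto improvement lowers the cost of some agent and raises the cost of none. An allocation is PO if no allocation is a Pareto improvement of it. A possibly fractional allocation is fPO if no fractional allocation is a Pareto improvement of it.

### 2.2 Known Results

We use the following results, all of which allow zero costs.

**Theorem 1** ([17]; see also [3]). *Given a fractional allocation $y$, one can compute in strongly polynomial time an fPO fractional allocation $x$ whose graph is a forest and which satisfies $c_i(x_i)\le c_i(y_i)$ for all $i$. Moreover, a fractional allocation $x$ is fPO if and only if there are $\lambda_1,\dots,\lambda_n>0$ such that $x_{if}>0$ implies $\lambda_ic_i(f)=\min_j\lambda_jc_j(f)$.*

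**Theorem 2** (Lin, Liu, Tao, Wu and Zhang [14]). *There is a sequence $\delta_n=O((\log\log n/\log n)^{1/12})$ such that every instance with $n$ symmetric agents has a $(1+\delta_n)$-MMS allocation.*

**Theorem 3** (Nguyen, Elbassioni and Rothe [16]). *Every instance with arbitrary weights has a $4.125$-MMS allocation.*

**Ordered instance.** An instance is ordered if $c_i(f_1)\ge\dots\ge c_i(f_m)$ for all $i$. Sorting each agent's costs turns any instance into an ordered one. Every allocation of the ordered instance yields an allocation of the original instance in which nobody pays more [4, 6]. To obtain it, let the owner of $f_j$ pick her cheapest remaining chore, for $j=m,\dots,1$.

## 3 Computing MMA1 and fPO Allocations

For PROP1, rounding may add up to one whole chore to an agent's proportional share. For MMA1, it suffices to add at most a $1-w_i$ fraction of a chore. We achieve this by comparing an agent's share of a chore with the total weight on her side of that chore in the forest.

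> **Algorithm 1: Rounding by subtree weights**
>
> 1. Apply Theorem 1 to $y_{if}=w_i$, and let $x$ be the result.
> 2. For each edge $(i,f)$ of the graph of $x$, let $T$ be the tree containing it and $W$ the total weight of the agents in $T$. Let $W_{if}$ be the total weight of the agents in the component of $T-f$ that contains $i$.
> 3. Give each chore $f$ to a neighbor $i$ with $x_{if}\ge W_{if}/W$.

**Lemma 4.** *Algorithm 1 is well defined, and its output $X$ satisfies $\sum_{f\in X_i}(1-x_{if})\le1-w_i$ for every agent $i$.*

*Proof.* Both $x_{if}$ and $W_{if}/W$ sum to one over the neighbors $i$ of $f$. Hence Step 3 is possible.

Fix an agent $i$. For a neighbor $f$ of $i$, the quantity $W-W_{if}$ is the weight of the agents reached from $i$ by a path that starts with the edge $(i,f)$. Since $T$ is a tree, these sets of agents are disjoint for different $f$, and none contains $i$. As $W\le1$,
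$$\sum_{f\in X_i}(1-x_{if})\le\sum_{f\in X_i}\frac{W-W_{if}}{W}\le\frac{W-w_i}{W}\le1-w_i.\qquad\square$$

**Theorem 5.** *For arbitrary weights and nonnegative costs, Algorithm 1 computes an MMA1, PROP1 and fPO allocation in strongly polynomial time.*

*Proof.* The output uses only edges of the graph of $x$, so it is fPO by Theorem 1. Steps 2 and 3 need only tree traversals and arithmetic on sums of weights, which gives the running time.

Suppose $X_i\ne\emptyset$, and let $f^*$ be the chore of $X_i$ that is most costly to $i$. By Lemma 4,
$$c_i(X_i)\le c_i(x_i)+\sum_{f\in X_i}(1-x_{if})c_i(f)\le w_ic_i(M)+(1-w_i)c_i(f^*).$$
Thus $c_i(X_i-f^*)\le w_ic_i(M-f^*)$, which implies PROP1. Substituting $c_i(M-f^*)=c_i(X_i-f^*)+c_i(M\setminus X_i)$ and using (1), we obtain
$$c_i(X_i-f^*)\le\frac{w_i}{1-w_i}\,c_i(M\setminus X_i)\le\beta_i(X_i).\qquad\square$$

## 4 Connections between MMAX and Efficiency

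We first explain why the rest of the paper concerns PO and positive instances.

**Proposition 6.** *Fix any weights and any $\alpha\ge1$. Some instance with zero costs has no $\alpha$-MMAX and PO allocation. Some positive instance has no $\alpha$-MMAX and fPO allocation.*

*Proof.* Let $\varepsilon=w_n/(\alpha nw_1)$. The chores are $g,z_1,\dots,z_n$. Set $c_i(g)=1$, $c_i(z_i)=\zeta$, and $c_i(z_j)=\varepsilon$ for $j\ne i$.

Let $h$ hold $g$ in an $\alpha$-MMAX allocation. If she also held $z_h$, then (1) would give $\alpha\beta_h(X_h)<1\le c_h(X_h-z_h)$. So some $j\ne h$ holds $z_h$. If $\zeta=0$, moving $z_h$ to $h$ is a Pareto improvement. If $\zeta=\varepsilon/2$, moving $z_h$ to $h$ and an $\varepsilon$ fraction of $g$ to $j$ is a fractional Pareto improvement. $\square$

A bundle with at most one chore is always MMAX, so we assume $m\ge2$ from now on. In a positive instance the bundle $M$ is then not $\alpha$-MMAX to anyone, and the following minimum exists.

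**Definition 3 (Safe allocation).** Fix a positive instance and $\alpha\ge1$. A *critical bundle* $B_i$ of agent $i$ is a bundle of minimum cost among those that are not $\alpha$-MMAX to her. Her *threshold* is $t_i=c_i(B_i)$. An allocation is *$\alpha$-safe* if $c_i(X_i)<t_i$ for every $i$.

**Lemma 7.** *If a positive instance has an $\alpha$-safe allocation, then it has an $\alpha$-MMAX and PO allocation.*

*Proof.* Every safe allocation is $\alpha$-MMAX, and its Pareto improvements are safe. Hence a safe allocation of minimum total cost is PO. $\square$

The threshold $t_i$ is nondecreasing in $\alpha$. It does not change when agent $i$'s costs are permuted, so it suffices to find safe allocations in ordered instances.

**Example.** Two symmetric agents have three chores of costs $L,1,1$, where $L>\max\{\alpha,2\}$. The maximin share is $L$ and the threshold is $L+1$. A bundle of cost $L+1$ is $(1+1/L)$-MMS, but is no better than $L$-MMAX. So the inequality in Definition 3 cannot be relaxed.

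For symmetric agents, the threshold comes with a useful partition. Fix an agent and drop her index. Let $e$ be a cheapest chore of her critical bundle $B$, and let $\beta$ be her benchmark when she holds $B$. The bundle $B$ is not $\alpha$-MMAX, and so has at least two chores. Hence there is a partition $(Y_1,\dots,Y_{n-1})$ of $M\setminus B$ with
$$c(Y_j)\le\beta\ \text{ for all } j,\qquad \alpha\beta+c(e)<t,\qquad 0<c(e)\le t/2.\tag{2}$$

**Proposition 8.** *If a positive instance with symmetric agents has an MMS allocation, then it has an MMAX and PO allocation.*

*Proof.* Take $\alpha=1$. By (2), every part of $(B-e,\,Y_1+e,\,Y_2,\dots,Y_{n-1})$ costs less than $t$. Thus $\mathsf{MMS}_i<t_i$ for all $i$, and Lemma 7 applies. $\square$

The example in [21] showing that MMS does not imply MMAX for symmetric agents uses a chore of zero cost.

## 5 Approximate MMAX and PO Allocations for Symmetric Agents

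By (2), each agent can divide the chores into $n-1$ parts with room to spare and one part that may have essentially none. Both proofs in this section must deal with that one part.

### 5.1 Approximation for Arbitrary $n$

We run the bag-filling procedure of Huang and Lu [10] with the thresholds $t_i$ as strict capacities. The treatment of small chores is the usual volume argument for this procedure.

> **Algorithm 2: Bag filling below the thresholds**
>
> Given an ordered instance, repeat the following round $n$ times.
>
> 1. Start with an empty bag $A$ and scan the unallocated chores by increasing index.
> 2. Add the scanned chore $f$ to $A$ if $c_i(A+f)<t_i$ for some unserved agent $i$. Otherwise reject $f$ for this round.
> 3. After the scan, give $A$ to an unserved agent $i$ with $c_i(A)<t_i$, and mark her served.

**Theorem 9.** *Every positive instance with symmetric agents has a $4/3$-safe allocation, and hence a $4/3$-MMAX and PO allocation.*

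*Proof.* Let $\alpha=4/3$. Step 3 is possible: choose an agent who allowed the last addition, or any unserved agent if the bag is empty. It remains to show that all chores are allocated.

We use the costs of the agent served last, with the notation of (2). She is unserved during every scan. Therefore, whenever a chore $f$ is rejected, the current bag together with $f$ costs at least $t$. Call $f$ *large* if $c(f)\ge t-\beta$. The large chores form a prefix of the order.

Suppose $f$ is never allocated. Each of the $n$ bags then costs at least $t-c(f)$, so
$$n(t-c(f))+c(f)\le c(M)\le t+(n-1)\beta.$$
This says that $f$ is large. The theorem thus follows from the case $r=n$ of the following invariant.

*After $r$ rounds, the unallocated large chores can be partitioned into $n-r$ parts of cost less than $t$, at most one of which contains more than two chores.*

For $r=0$, take the large chores of $B,Y_1,\dots,Y_{n-1}$. Each $Y_j$ contains at most two of them, since $3(t-\beta)>\beta$. By (2), $e$ is not large, so the large chores of $B$ cost less than $t$.

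Now consider a round that starts with some large chore unallocated; otherwise there is nothing to prove. Let $a$ be the first unallocated chore and $D$ its part. Since $c(a)<t$, the final bag $A$ contains $a$. If $D\subseteq A$, we delete the part $D$. Otherwise some $a'\in D$ is rejected. As $c(D)<t$, the bag at that moment contains a chore $b\notin D$. This chore precedes $a'$, so it is large and lies in another part $D'$.

*Case 1: $D=\{a,a'\}$.* Replace $b$ in $D'$ by $a'$, and delete $D$. Here $c(a')\le c(b)$.

*Case 2: $|D|\ge3$.* Then $|D'|\le2$. If $D'$ has a second chore $b'$, replace $a$ in $D$ by $b'$, noting that $c(b')\le c(a)$. Delete $D'$.

Finally, remove the chores of $A$ from all remaining parts. One part has disappeared, every unallocated large chore is still covered, and no part has grown in cost or size. This proves the invariant. $\square$

### 5.2 Improved Approximation for Large $n$

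Next we convert any MMS guarantee into an MMAX guarantee with PO. The idea is to add a small surcharge to every chore outside the agent's tight part. A bundle inside that part is below her threshold. Any other bundle pays a surcharge, which absorbs the approximation error.

**Theorem 10.** *Let $\delta>0$, and suppose every instance with $n$ symmetric agents has a $(1+\delta)$-MMS allocation. Then every positive instance with $n$ symmetric agents has a $(1+7\sqrt\delta)$-safe allocation.*

*Proof.* Let $\varepsilon=7\sqrt\delta$ and $\alpha=1+\varepsilon$. By Theorem 9 we may assume $\varepsilon<1/3$. Put
$$s=\frac{3\varepsilon}8<\frac18,\qquad\eta=\frac{s^2}6=\frac{441}{384}\,\delta>\delta.$$
Take an ordered instance and scale the costs so that $t_i=1$ for all $i$.

In (2) we have $\beta+c(e)\le1-s$. Indeed, if $\beta\ge3/8$, then $\beta+c(e)<1-\varepsilon\beta\le1-s$. Otherwise $\beta+c(e)<3/8+1/2<1-s$. Moving $e$ to $Y_1$ therefore gives each agent $i$ a partition of $M$ into a set $D_i=B_i-e$ of cost less than $1$ and $n-1$ *ordinary* parts of cost at most $1-s$. In particular,
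$$c_i(M)<1+(n-1)(1-s)<n.\tag{3}$$

Let $H=\{f_j\in M:j\le n/s\}$. Every chore $f_j\notin H$ satisfies $c_i(f_j)\le c_i(M)/j<s$ for all $i$. On $H$, define additive costs by
$$\hat c_i(f)=\begin{cases}c_i(f)&\text{if } f\in D_i,\\ c_i(f)+\eta&\text{otherwise.}\end{cases}$$

*Step 1: the maximin share of $i$ on $H$ under $\hat c_i$ is at most $1$.* Use $D_i\cap H$ as one part. In each ordinary part, keep only the chores $f\in H$ with $c_i(f)\ge s/2$. There are at most $2/s$ of them, so the part has $\hat c_i$-cost at most $1-s+2\eta/s=1-2s/3$.

Insert the other chores of $H\setminus D_i$ one at a time, each into an ordinary part of least $\hat c_i$-cost. Before the insertion, this part costs at most
$$\frac{\hat c_i(H\setminus D_i)}{n-1}\le1-s+\frac{\eta n}{s(n-1)}\le1-\frac{2s}3.$$
The inserted chore costs less than $s/2+\eta\le2s/3$. So no part exceeds $1$.

*Step 2: allocating $H$.* By the hypothesis, $H$ has an allocation $X$ with $\hat c_i(X_i)\le1+\delta$ for all $i$. If $X_i\subseteq D_i$, then $c_i(X_i)<1$. Otherwise $X_i$ contains a surcharged chore, and $c_i(X_i)\le1+\delta-\eta<1$.

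*Step 3: allocating $M\setminus H$.* We add these chores one at a time, using the cycle argument of [5, 12]. If every agent strictly prefers someone else's bundle, these preferences contain a cycle, and trading along it lowers the cost of every agent involved. After finitely many trades, some agent $i$ holds a bundle that is cheapest in her view. Give her the next chore $f$. By (3) and $c_i(f)<s$,
$$c_i(X_i+f)\le\frac{c_i(M)-c_i(f)}n+c_i(f)<\frac{1+(n-1)(1-s)+(n-1)s}{n}=1.$$
All costs stay below $1$, so the final allocation is safe. $\square$

Combining Theorem 2, Lemma 7 and Theorem 10 gives the following.

**Corollary 11.** *Every positive instance with $n$ symmetric agents has a PO allocation that is $\big(1+O((\log\log n/\log n)^{1/24})\big)$-MMAX.*

**Remark.** There is a converse. If all positive instances with $n$ symmetric agents have $\alpha$-safe allocations, then they all have $\alpha$-MMS allocations. To see this, scale every maximin share to $1-\tau$ for a small $\tau>0$. Add $n$ chores that, for each agent, bring the parts of her maximin partition to cost exactly $1$. Add two more chores of costs $\alpha-1+\tau$ and $\tau$. One part together with these two chores is not $\alpha$-MMAX, so $t_i\le\alpha+2\tau$. Now restrict a safe allocation to the original chores and let $\tau\to0$. Since MMS allocations need not exist [8], safe allocations cannot give exact MMAX in general.

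## 6 Approximate MMAX and PO Allocations for Asymmetric Agents

### 6.1 Approximation for Arbitrary $n$

The first bound depends only on $\gamma=w_1/w_2$, however many agents there are and however small the other weights are. We first give one agent enough chores to halve the critical bundle of everybody else. We then set the cost of what remains of those bundles to zero and apply Theorem 3.

**Theorem 12.** *Every positive instance has a $17(1+\gamma)$-MMAX and PO allocation.*

*Proof.* Let $\alpha=17(1+\gamma)$. We find a safe allocation of an ordered instance.

First, $c_1(f_1)<t_1$. If $f_1\in B_1$, this holds because $|B_1|\ge2$. Otherwise $t_1>\beta_1(B_1)\ge c_1(f_1)$, because agent 1 has the largest weight.

Let $P=\{f_1,\dots,f_k\}$ be the longest prefix such that $c_h(P)<t_h$ for some agent $h$. Then $k\ge1$. Give $P$ to $h$. If $P=M$, we are done. Otherwise every agent $i$ has $t_i\le c_i(P+f_{k+1})\le2c_i(P)$.

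Fix $i\ne h$ and put $\lambda=\beta_i(B_i)/w_i$, so that $\alpha w_i\lambda<t_i$. Take a partition $(Y_j)_{j\in N}$ of $M\setminus B_i$ with $Y_i=\emptyset$ and $c_i(Y_j)\le w_j\lambda$ for all $j$. We modify it as follows.

Start with $R_i=B_i\setminus P$. For each $p\in P\setminus B_i$ in turn, remove $p$ from its part. Then move chores from $R_i$ to that part, one at a time, until their total cost reaches $c_i(p)$ or $R_i$ is empty. Every chore of $R_i$ costs at most $c_i(p)$, so the replacements for $p$ cost less than $2c_i(p)$. At the end, $c_i(Y_j)\le2w_j\lambda$ for all $j$. Moreover, either $R_i$ is empty or
$$c_i(R_i)\le c_i(B_i\setminus P)-c_i(P\setminus B_i)=t_i-c_i(P)\le t_i/2.$$

Let $u$ be a heaviest agent in $N-h$, so that $w_h\le\gamma w_u$. Merge $Y_h$ into $Y_u$. This yields a partition $(Y_j)_{j\ne h}$ of $M\setminus(P\cup R_i)$ with $c_i(Y_j)\le2(1+\gamma)w_j\lambda$.

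For each $i\ne h$, let $\hat c_i$ be zero on $R_i$ and equal to $c_i$ on the other chores. Consider the instance with agents $N-h$, chores $M\setminus P$ and costs $\hat c_i$. Rescaling its weights to sum to one does not affect maximin shares. The maximin share of $i$ in this instance is therefore at most $2(1+\gamma)w_i\lambda<2t_i/17$.

Theorem 3, which is trivial if only one agent remains, gives an allocation of $M\setminus P$ with $\hat c_i(X_i)<4.125\cdot2t_i/17<t_i/2$. Hence $c_i(X_i)\le\hat c_i(X_i)+c_i(R_i)<t_i$ for all $i\ne h$, and Lemma 7 applies. $\square$

### 6.2 Improved Approximation for Fixed $n$

For large $\gamma$ we can do better by allowing agent 2 a single chore of any cost. The difficulty is that a Pareto improvement may replace that chore by several cheaper ones. We show that this can defeat every choice only if agent 2 has many expensive chores, which her total cost rules out.

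**Theorem 13.** *Every positive instance has a $5(n-1)\gamma^{1/3}$-MMAX and PO allocation.*

*Proof.* Let $\alpha=5(n-1)\gamma^{1/3}$, and scale so that $c_1(M)=c_2(M)=1$. Define $d$ and $\theta$ by
$$\frac1d=1+\frac{\alpha w_1}{1-w_1},\qquad\frac1\theta=1+\frac{1-w_2}{\alpha w_2}.$$
Since $1-w_1\le(n-1)w_2$, we have $1/d>5\gamma^{4/3}$. Since $1-w_2\le(n-1)w_1$, we have $1+1/\theta\le2+\gamma^{2/3}/5\le2.2\,\gamma^{2/3}$. Thus
$$d\,(1+1/\theta)^2<1.\tag{4}$$

For $S\subseteq M$, let $X(S)=(M\setminus S,\,S,\,\emptyset,\dots,\emptyset)$. By (1), this allocation is $\alpha$-MMAX to agent 1 if $c_1(S)\ge d$. It is $\alpha$-MMAX to agent 2 if $c_2(S)\le\theta$ or $|S|\le1$.

As costs are positive, a Pareto improvement keeps empty bundles empty. So for every $S$ there is a set $S^*$ such that $X(S^*)$ is PO, $c_1(S^*)\ge c_1(S)$ and $c_2(S^*)\le c_2(S)$.

Suppose that no allocation is both $\alpha$-MMAX and PO. Then $c_1(S)\ge d$ forces $c_2(S^*)>\theta$ and $|S^*|\ge2$. This has two consequences.

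- **(a)** If $c_2(S)\le\theta$, then $c_1(S)<d$.
- **(b)** If a chore $g$ has $c_1(g)\ge d$, then every chore of $\{g\}^*$ is strictly cheaper than $g$ to agent 2.

Let $g_1,\dots,g_K$ be the chores that cost agent 2 more than $\theta$, in nondecreasing order of $c_2$. Then $K\le1/\theta$. Put $M_k=M\setminus\{g_{k+1},\dots,g_K\}$. We prove by induction on $k$ that
$$c_1(S)\le d+(k+2)\frac d\theta\,c_2(S)\qquad\text{for all }S\subseteq M_k.\tag{5}$$

For $k=0$, split $S$ into singletons, and merge two parts whenever their union has $c_2$-cost at most $\theta$. At most one final part has $c_2$-cost at most $\theta/2$, so there are at most $1+2c_2(S)/\theta$ parts. Applying (a) to each gives (5).

For $k\ge1$, we claim that
$$c_1(g_k)\le d+(k+1)\frac d\theta\,c_2(g_k)\le(k+2)\frac d\theta\,c_2(g_k).$$
The first inequality is immediate if $c_1(g_k)<d$. Otherwise (b) gives $\{g_k\}^*\subseteq M_{k-1}$, and we apply the induction hypothesis to that set. The second inequality uses $c_2(g_k)>\theta$. If $g_k\in S$, adding this bound to the induction hypothesis for $S-g_k$ proves (5). If $g_k\notin S$, the induction hypothesis alone suffices.

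Taking $k=K$ and $S=M$ gives $1\le d+(K+2)d/\theta\le d(1+1/\theta)^2$, which contradicts (4). $\square$

### 6.3 A Matching Lower Bound for Fixed $n$

In the following instance, each lighter agent may hold at most one expensive chore. Pareto optimality then pushes these agents down a chain, to the chores that relieve agent 1 the least.

**Theorem 14.** *For every $n\ge2$ and every weight vector, there is a positive instance with no $\alpha$-MMAX and PO allocation for any $1\le\alpha\le\frac14(\gamma/n^2)^{1/3}$.*

*Proof.* We may assume $\gamma\ge n^2$, since otherwise the range of $\alpha$ is empty. Let $r=(\gamma/n^2)^{1/3}$ and $K=\lceil(n\gamma)^{2/3}\rceil$. As $(n\gamma)^{2/3}\ge n^2\ge4$, we have
$$K\ge n^2,\qquad \frac{rK}{\gamma}\le\frac54,\qquad rn^2\gamma\le K^2.$$
The chores are $g_1,\dots,g_K$ and, for each $i\ge2$, a set $Z_i$ of $n-1$ further chores. The costs are as follows.

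| | $g_k$ | a chore of $Z_i$ | a chore of $Z_j$, $j\ne i$ |
|---|---|---|---|
| agent $1$ | $k$ | $1$ | $1$ |
| agent $i\ge2$ | $K+k$ | $1/2$ | $K$ |

Suppose $X$ is PO and $\alpha$-MMAX with $\alpha\le r/4$. For $i\ge2$ we have $c_i(M)\le2K^2+(n-1)^2K\le3K^2$. By (1),
$$\alpha\beta_i(X_i)\le\frac r4\cdot\frac{3K^2}\gamma\le\frac{15}{16}K<K.$$
Therefore an agent $i\ge2$ who holds a chore outside $Z_i$ holds nothing else.

Suppose an agent $i\ge2$ holds $g_k$ with $k\ge2$, while agent 1 holds $g_{k-1}$. Agent $i$ holds no chore of $Z_i$, and each of the $n-2$ agents other than $1$ and $i$ holds at most one. So agent 1 holds some $z\in Z_i$. Exchanging $g_k$ for $\{g_{k-1},z\}$ leaves the cost of agent 1 unchanged and lowers that of agent $i$ by $1/2$. This contradicts PO.

It follows that the chores $g_k$ outside $X_1$ form an initial segment of $g_1,\dots,g_K$, of length at most $n-1$. Hence $c_1(M\setminus X_1)\le n(n-1)/2+(n-1)^2<3n^2/2$, and (1) gives
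$$\alpha\beta_1(X_1)<\frac r4\cdot\gamma\cdot\frac{3n^2}2\le\frac38K^2.$$
On the other hand, $X_1$ contains $g_n,\dots,g_K$. Using $K\ge n^2$ and $K^2\ge8n$, we get
$$c_1(X_1-g_n)\ge\frac{K(K+1)-n(n+1)}2\ge\frac{K^2-n}2\ge\frac7{16}K^2.$$
So $X_1$ is not $\alpha$-MMAX to agent 1, a contradiction. $\square$

**Remark.** For two agents with positive costs, Theorems 13 and 14 show that the best approximation of weighted EFX compatible with PO lies between $\gamma^{1/3}/7$ and $5\gamma^{1/3}$.

## 7 Conclusion

For additive chores, MMA1 can be combined with fPO in strongly polynomial time under arbitrary weights. For positive costs, the MMAX ratio compatible with PO is at most $4/3$ for symmetric agents and tends to one as their number grows. For a fixed number of asymmetric agents it is $\Theta(\gamma^{1/3})$.

Three questions remain open for positive instances. Do symmetric agents always have an exact MMAX and PO allocation? By Proposition 8, a counterexample must also have no MMS allocation. Does the bound $O(\gamma^{1/3})$ hold with a constant independent of $n$? And can a constant approximation of MMAX with exact PO be computed in polynomial time for symmetric agents?
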